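# Trapdoor-Ball: Requisite Information for Efficient Strategies in Multi-Decision Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical algorithms such as Bayes-ball find the observations that a decision maker with unlimited computing power can ignore. Ignoring them can turn an easy decision into an infeasible one. This paper asks which observations can be ignored when models and policies are polynomial-size circuits, with bit strings as states and actions and a public random parameter describing the problem instance.

The "trapdoor-ball" algorithm runs in polynomial time on diagrams with any number of decisions, additive value nodes and deterministic nodes. Deleting the informational arcs that it discards never loses value. Conversely, every arc that it keeps is needed in some model, in two settings. Under the decisional Diffie–Hellman assumption, this holds whenever decisions observe only chance nodes, with arbitrary forgetting and signalling. For the class of partially nested diagrams, which includes those with no forgetting, it holds if and only if (nonuniform, infinitely-often) one-way functions exist.

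## 1 Introduction

The graph of an influence diagram can show that an observation is useless before any numbers have been assessed. The Bayes-ball algorithm (Shachter 1998) and its refinements (Nielsen and Jensen 1999; Lauritzen and Nilsson 2001) use conditional independence to find such observations, so that a smaller problem can be solved.

The smaller problem can be much harder. Suppose that *Lock* is a one-way function of a random *Secret*, that both are observed, and that the decision maker is paid for naming any preimage of *Lock*. Given *Lock* and the action, the payment is independent of *Secret*, so Bayes-ball discards *Secret*. An optimal policy still exists, but it is infeasible to compute.

Effects of this kind are known. Halpern and Pass (2010) define a value of computational information. Montanari (2015) shows that reducing data to sufficient statistics can make estimation intractable. Haitner et al (2020) relate the apparent correlation of conditionally independent bits to key agreement. These works do not say which arcs of a diagram can safely be removed.

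The question is most difficult when there are several decisions. An action can then carry a message, and a decision that loses an observation might recover it from an earlier decision. For unbounded agents, complete criteria are known for one decision (Everitt et al 2021) and for chance observations in soluble diagrams (van Merwijk et al 2022). For general imperfect recall, Lee and Bareinboim (2020) give a sound criterion, and Carey et al (2024) obtain partial converses and leave completeness open.

This paper gives a criterion for efficient agents that is sound in every diagram. Under the decisional Diffie–Hellman assumption it is complete, with no recall or solubility condition, provided that decisions observe only chance nodes. Such a diagram then has a unique least sufficient set of informational arcs, and that set can be found in polynomial time. The main step is a construction that forces all of the decisions to relay messages faithfully, however they collude. The result does not settle the question for unbounded agents.

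Section 2 gives the definitions and the cryptographic results used. Section 3 presents the algorithm and proves the main theorems. Section 4 treats nested information, where a weaker assumption is both necessary and sufficient, and gives a nearly linear algorithm for no-forgetting diagrams with one value node.

## 2 Notation and Framework

### 2.1 Influence Diagrams

An *influence diagram* is a directed acyclic graph $G=(N,A)$ whose nodes are partitioned into chance nodes $C$, decisions $D$ and value nodes $V$. Value nodes have no children. Each chance node is either *probabilistic* or *deterministic*.

The parents of a decision $d$ form its *information set* $I(d)$. Arcs into decisions are *informational*, and all other arcs are *causal*. Nothing is remembered unless an arc says so. The decisions may therefore belong to one forgetful agent or to a team.

Two classes of diagrams will be considered.

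- A diagram is *mediated* if $I(d)\subseteq C$ for every decision $d$. Actions may influence later observations in any way, but they do so through chance nodes, which may be deterministic.
- A diagram is *nested* if $I(d')\subseteq I(d)$ whenever decision $d'$ is an ancestor of decision $d$. This is the partial nesting of Ho and Chu (1972). It includes no-forgetting diagrams and allows arcs between decisions.

A *pattern* $S$ assigns a subset $S(d)\subseteq I(d)$ to each decision. It can also be read as a set of informational arcs. The graph $G_S$ contains these arcs and all causal arcs. Every node counts as its own ancestor and descendant.

### 2.2 Efficient Models

The diagram is fixed, and everything else is indexed by a size parameter $n$. *Efficient* means computed by circuits of size polynomial in $n$. *Negligible* means eventually smaller than every inverse polynomial.

An *efficient model* consists of the following.

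- A public parameter $\theta$ is sampled efficiently. It describes the problem instance and is available at every node.
- Each chance or decision node $v$ has a state $X_v$, a bit string of specified polynomial length.
- Each chance node is an efficient function of $\theta$ and its parents. A probabilistic node $p$ may also use its own independent uniform *noise* $\xi_p$.
- Each value node is an efficient function of $\theta$ and its parents, with values in $[0,1]$.

An *efficient $S$-strategy* $\delta$ has an efficient policy $X_d=\delta_d(\theta,X_{S(d)})$ for each decision. Its value is

$$W_n(\delta)=\mathrm E\Big\{\sum_{u\in V}X_u\Big\}.$$

Randomized policies give no advantage, even with shared coins, because the coins can be fixed at their best setting for each $n$.

### 2.3 Target Sets

A pattern $S$ is *sufficient* if, for every efficient model, efficient $I$-strategy $\delta$ and constant $\varepsilon>0$, some efficient $S$-strategy $\delta'$ satisfies

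$$W_n(\delta')\ge W_n(\delta)-\varepsilon\quad\text{for all large }n.$$

The objective is to find all sufficient patterns from the graph. This also decides whether a proposed set of new observations can have value: add their arcs, and ask whether the old pattern is sufficient.

### 2.4 Cryptographic Tools

In this paper a *one-way function* is an efficient family $f_n$, together with an infinite set $Z$, such that every efficient inverter succeeds on the image of a uniform input with negligible probability along $n\in Z$. The reductions behind the next two propositions treat each $n$ separately, so they apply to this version.

**Proposition 1 (Digests; Naor and Yung 1989; Rompel 1990)** *If one-way functions exist, there is a polynomial $\lambda(n)$ such that, for every polynomial $L(n)$, there is an efficiently sampled and evaluated family of functions $H:\{0,1\}^L\to\{0,1\}^\lambda$ with the following property. An efficient adversary that chooses $t$ and then receives $H$ finds $y\ne t$ with $H(y)=H(t)$ with negligible probability along $Z$.*

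**Proposition 2 (Posterior Sampling; Yao 1982; Impagliazzo and Luby 1989)** *Suppose that one-way functions do not exist. For every efficient $f$ and constant $\varepsilon>0$ there is an efficient randomized map $\mathrm{Inv}$ such that, for uniform $\omega$ and all large $n$, the pairs $(\omega,f(\omega))$ and $(\mathrm{Inv}(f(\omega)),f(\omega))$ are within total variation distance $\varepsilon$.*

The *decisional Diffie–Hellman assumption* (DDH) asserts that there are efficient groups of prime order $q>2^n$, with generator $\gamma$, in which efficient tests have negligible advantage in distinguishing $(\gamma^a,\gamma^b,\gamma^{ab})$ from a uniform triple. It implies one-way functions for which $Z$ contains every $n$.

**Proposition 3 (Lossy Functions; Peikert and Waters 2008; Freeman et al 2010)** *Under DDH there is a polynomial $\lambda(n)$ such that, for every polynomial $L(n)$, there is an efficient keyed function $g$ on $\{0,1\}^L$ with two efficient key samplers. An injective key makes $g$ injective. A lossy key gives $g$ an image of size at most $2^\lambda$. Efficient tests have negligible advantage in distinguishing the two kinds of key.*

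Here the key is the entrywise power $\gamma^M$ of a random $L\times L$ matrix over $\mathbb Z_q$, of full rank or rank one, and $g(x)=\gamma^{Mx}$.

We use a common $\lambda$ in Propositions 1 and 3. It is essential below that $\lambda$ does not depend on $L$.

## 3 The Trapdoor-Ball Algorithm

This section states the criterion first as a closure rule and then as a marking algorithm. The proofs follow.

### 3.1 Simpler Trapdoor-Ball

An *approach* to a decision $d$ is a directed path in $G$ that starts at a probabilistic node and whose last node is its only node in $I(d)$. It may consist of a single node, and it may pass through other decisions.

A pattern $R$ is *closed* if, whenever a probabilistic node $p$ and a decision $d$ are ancestors in $G_R$ of the same value node, every approach from $p$ to $d$ ends in $R(d)$.

**Algorithm 1 (Simpler Trapdoor-Ball)**

1. *Start with $R$ empty.*
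2. *While $R$ is not closed, choose $p$, $d$ and an approach that violate the condition, and add the last node of that approach to $R(d)$.*
3. *Return $R^*=R$.*

Adding arcs can only create ancestors. By induction, every closed pattern contains every arc added. Thus $R^*$ is the least closed pattern, regardless of the choices made. Growing the informational arcs to a fixed point is reminiscent of Milch and Koller (2008), who use a different rule to preserve some equilibrium of a game.

In the lock example, with *Lock* deterministic, the algorithm keeps *Secret* and discards *Lock*.

Next consider the experiment design problem of Shachter (1998, Figure 6), with additive values. The approaches from *State* to *Act* end at *History* and *Experiment*, so both are kept. This makes *Design* an ancestor of *Benefit*, and *History* is then kept for *Design*. If *Act* also observes *State*, the algorithm keeps only *State* for *Act* and nothing for *Design*.

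Finally, consider a *relay diagram* with probabilistic roots $a$ and $b$ and a path

$$b\to d_1\to c_1\to d_2\to c_2\to d_3,$$

where $c_1$ and $c_2$ are deterministic. All three decisions observe $a$, and the value depends on $a$, $b$ and $d_3$. The approach from $b$ puts $c_2$ in $R(d_3)$, which makes $d_2$ an ancestor of the value node. Continuing backward, the algorithm keeps every arc.

### 3.2 The Final Trapdoor-Ball Algorithm

There is no need to list paths. Each value node sends a ball upward, which leaves a top mark bearing its name. Each decision has a ball that travels downward and leaves a bottom mark bearing its name. Each mark on each node is processed once.

**Algorithm 2 (Trapdoor-Ball)**

1. *Start with $R$ empty. Give each value node $u$ the top mark $u$.*
2. *Apply the following rules until nothing changes.*
   - *(a) When a node $v$ receives a top mark, pass the mark to $R(v)$ if $v$ is a decision, and to all parents of $v$ otherwise.*
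   - *(b) When a probabilistic node $p$ and a decision $d$ have a common top mark, give $p$ the bottom mark $d$.*
   - *(c) When $v$ receives the bottom mark $d$ and $v\notin I(d)$, pass the mark to all children of $v$ in $G$.*
   - *(d) When $v$ receives the bottom mark $d$ and $v\in I(d)$, add $v$ to $R(d)$ and give $v$ every top mark of $d$.*
3. *Return $R$.*

The essential departure from Bayes-ball is in rule (a). An observed node does not stop a ball that arrives from a child, because the way an observation was generated may reveal how to use it.

### 3.3 Trapdoor-Ball Proofs

**Theorem 1 (Soundness)** *In every influence diagram, $R^*$ is sufficient. More precisely, for every model and $I$-strategy $\delta$ there is an $R^*$-strategy $\delta'$ with $W_n(\delta')\ge W_n(\delta)$ for every $n$. Each new policy has size at most linear in the total size of the model and $\delta$.*

**Proof:** Let $T_u$ be the set of ancestors of the value node $u$ in $G_{R^*}$. Draw an independent copy $\xi'$ of all the noise, shared by the decisions.

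Define $\delta'_d$ by simulation. It runs the model with parameter $\theta$, strategy $\delta$ and noise $\xi'$, but holds the nodes of $R^*(d)$ at their observed states. It returns the simulated action at $d$.

Suppose that $d\in T_u$ and that $p\in T_u$ is probabilistic. Any directed path from $p$ to $d$, cut at its first node in $I(d)$, is an approach. Since $R^*$ is closed, the path meets $R^*(d)$. The output of the simulation therefore does not depend on the noise that it uses for nodes of $T_u$.

Fix $u$. Let $Y$ be the run of $\delta$ that uses noise $\xi$ on $T_u$ and $\xi'$ elsewhere. Let $X'$ be the actual run of $\delta'$ with noise $\xi$. We show in topological order that $X'_v=Y_v$ for all $v\in T_u$.

If $v$ is not a decision, its parents lie in $T_u$ and it has the same noise in both runs. If $v=d$ is a decision, then $R^*(d)\subseteq T_u$, so its simulation holds those nodes at $Y_{R^*(d)}$. We may replace $\xi'$ by $\xi$ on $T_u$ without changing the output of that simulation. The simulation is then the run $Y$, and so it returns $Y_d$.

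The run $Y$ has the distribution of an ordinary run of $\delta$. Each value node therefore keeps its expectation. Fix $\xi'$ at a setting for which the sum of the expectations is at least its average. □

The converse requires a model in which a given arc $k_0\to d_0$ of $R^*$ cannot be avoided. The value nodes will demand a secret that reaches $d_0$ only through $k_0$. However, the data needed to check the answer may have to pass through other decisions, which could falsify it. Each such passage is protected by a one-time signature (Lamport 1979), and the data needed to check that signature are protected in the same way.

**Construction.** Suppose that $G$ is mediated. Rank the arcs of $R^*$ in the order in which Algorithm 1 adds them. For each arc $k\to d$, record the nodes $p$ and $u$ that caused its addition, and three paths:

- the approach $\pi$ from $p$ to $k$;
- a directed path $\alpha$ from $p$ to $u$;
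- a directed path $\beta$ from $d$ to $u$.

Choose $\alpha$ and $\beta$ so that all of their informational arcs have lower rank.

The state of each node is a tuple of *fields*. Fields are created by two mutually recursive devices, and every use of a device has its own fields, noise and keys.

A *wire* carries an $\ell$-bit message along a directed path of $G_{R^*}$ whose endpoints are not decisions. Each node on the path receives an $\ell$-bit *message field*. The first node computes the message, and each later node that is not a decision copies its predecessor's field. A seal is placed on each informational arc of the path.

A *seal* on $k\to d$ concerns an $\ell$-bit message field $\mu$ at $k$ and the corresponding field $\mu'$ at $d$. It uses the recorded $p,u,\pi,\alpha,\beta$ and a digest function $H$. It has five parts.

1. *Tokens.* For each $j\le\ell$ and $b\in\{0,1\}$, node $p$ draws a uniform $L$-bit seed $\sigma_{jb}$. Every node of $\pi$ receives a *token field* for $(j,b)$. A chance node fills this field by applying a function from Proposition 3 to its predecessor's field, or to the seed in the case of $p$. Every such application has its own independent injective key. Let $t_{jb}$ be the result of applying all these functions in order to $\sigma_{jb}$.
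2. *Gate.* At the last node $k$, the field for $(j,b)$ is replaced by zeros if $\mu_j\ne b$.
3. *Verification list.* Node $p$ computes all of the digests $H(t_{jb})$ and sends them to $u$ by a wire along $\alpha$.
4. *Receipt.* Decision $d$ has further fields $y_1,\dots,y_\ell$, each as long as $t_{jb}$. Its successor on $\beta$, which is not a decision, computes $(\mu',H(y_1),\dots,H(y_\ell))$. It sends this to $u$ by a wire along the rest of $\beta$.
5. *Check.* Using the two messages as it receives them, $u$ checks for every $j$ that $H(y_j)=H(t_{j\mu'_j})$.

Begin with one *root seal* on $k_0\to d_0$, with one-bit fields $\mu=0$ at $k_0$ and $\mu'$ at $d_0$. A value node pays 1 if all of its checks pass, and 0 otherwise. Its message fields are internal to this computation. All keys and digest functions are placed in $\theta$. Nodes without fields are constant.

Ranks decrease in the recursion, so the number of wires and seals depends only on $G$. A seal on $\ell$ bits creates messages of $2\ell\lambda$ and $\ell(\lambda+1)$ bits. Hence

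$$B=(\text{total length of the message fields})+(\lambda+1)(\text{number of token fields})$$

is polynomial in $n$ and *does not depend on $L$*. Set $L=B+n$. Each seed passes through a bounded number of functions, so the model is efficient. Only probabilistic nodes use noise.

There is an efficient $I$-strategy of value $|V|$. It copies every message field and token field from the predecessor on its path. At every seal it takes $y_j$ to be the token field for $(j,\mu_j)$ at $k$.

In a run of an arbitrary strategy, call token $(j,b)$ of a seal *presented* if $y_j=t_{jb}$. Call it *withheld* if $\mu_j\ne b$ or if the seal is the root. A *collision* occurs if, at some seal, $y_j\ne t_{jb}$ but $H(y_j)=H(t_{jb})$ for some $j$ and $b$.

**Lemma 1 (Seals)** *If all checks pass, then a collision occurs or a withheld token is presented.*

**Proof:** Suppose that all checks pass and neither event occurs. We show, from the leaves of the recursion upward, that each seal satisfies $\mu'=\mu$ and is not the root.

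By the induction hypothesis, the decisions on the seal's two wires copy their messages correctly. The other nodes on those wires do so by construction. The check is therefore made on the true list and the true receipt, and it gives $H(y_j)=H(t_{j\mu'_j})$ for every $j$.

Since there is no collision, token $(j,\mu'_j)$ is presented. It is thus not withheld. So $\mu'_j=\mu_j$ and the seal is not the root. On reaching the root we have a contradiction. □

It remains to show that withheld tokens stay out of reach. Other decisions may know a token in full, and they may control observations of $d$ that are long enough to hold it. The next lemma shows that they cannot use that room efficiently. It draws on three ideas from cryptography: secrets too long to leak (Dziembowski 2006), mediators that suppress covert messages (Alwen et al 2008), and incompressibility obtained from lossy functions (Moran and Wichs 2020).

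**Lemma 2 (No Smuggling)** *Assume DDH, and let $k_0\notin S(d_0)$. Under any efficient $S$-strategy, the probability that a withheld token is presented is negligible.*

**Proof:** There are polynomially many tokens, so it suffices to consider, for each $n$, the one most likely to be both withheld and presented. Let it be token $(j,b)$ of a seal on $k\to d$.

Replace the keys of all *other* tokens by lossy keys. Given the keys, an efficient test can run the model and the strategy and see whether this token is withheld and presented. By Proposition 3, applied to one key at a time, the probability of that event changes negligibly.

Now fix $\theta$ in the modified experiment, and consider the runs in which the token is withheld. The policy at $d$ reads only chance nodes. Their fields are of three kinds.

- Message fields can take any values of their specified lengths.
- A field of another token is zero or lies in the image of a lossy function. It therefore lies in a set of at most $2^{\lambda+1}$ strings determined by $\theta$, whatever the earlier decisions have done.
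- The fields of the chosen token lie on $\pi$, whose only node in $I(d)$ is $k$. For the root seal, $d$ does not read $k$. For any other seal, the field at $k$ is zero.

In these runs the input to the policy, and hence $y_j$, lies in a set of at most $2^B$ strings determined by $\theta$. The keys of the chosen token are still injective, so $t_{jb}$ is uniform over $2^L$ strings given $\theta$. The probability that it belongs to that set is at most $2^{B-L}=2^{-n}$. □

**Theorem 2 (Requisite Sets in Mediated Diagrams)** *Assume DDH. In any mediated influence diagram, a pattern $S$ is sufficient if and only if $R^*\subseteq S$. Moreover, for each arc of $R^*$ there is an efficient model in which an efficient $I$-strategy has value $|V|$, while every efficient strategy that omits the arc has value at most $|V|-1$ plus a negligible amount.*

**Proof:** Theorem 1 gives sufficiency. For necessity, use the construction with the omitted arc as its root.

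Each $t_{jb}$ is independent of the digest function of its seal. An adversary in Proposition 1 can therefore choose $t_{jb}$, receive $H$, simulate the run and return $y_j$. A union bound over the tokens shows that collisions have negligible probability.

By Lemmas 1 and 2, all checks pass with only negligible probability. Whenever a check fails, the total value is at most $|V|-1$. □

Mediation cannot simply be dropped from this theorem. Remove $c_1$ and $c_2$ from the relay diagram and join the decisions directly. The algorithm still keeps $a\to d_2$, but that arc is now unnecessary. If the state of $d_1$ is at least as long as that of $d_2$, then $d_1$ can compute the old action of $d_2$, and $d_2$ can copy it. Otherwise $d_2$ can forward the action of $d_1$, and $d_3$ can compute the old action of $d_2$.

**Theorem 3 (Complexity)** *Algorithm 2 returns $R^*$ in time*

$$O\big((|D|+|V|)(|N|+|A|)+|D||V||N|\big).$$

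**Proof:** A top mark $u$ is placed only on ancestors of $u$ in the current $G_R$. A bottom mark $d$ reaches $I(d)$ only along an approach from a node that shares a top mark with $d$. Every addition to $R$ is therefore a step of Algorithm 1. At termination all such ancestors and approaches have been marked, so $R$ is closed.

Each mark crosses each arc a bounded number of times. Rule (b) considers each triple $(u,d,p)$ once, if we keep lists of the decisions and probabilistic nodes that bear each top mark. □

## 4 Trapdoor-Ball for Nested Information

In a nested diagram, a decision already knows everything known to the decisions that can signal to it. Lossy functions are then unnecessary, and the assumption needed for completeness can be identified exactly.

*An approach in a nested diagram contains no decision.* If an approach to $d$ contained a decision $d'$, the predecessor of $d'$ on the path would lie in $I(d')\subseteq I(d)$ without being the last node. It follows that $R^*(d)\subseteq C$ for every $d$.

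**Theorem 4 (Requisite Sets in Nested Diagrams)** *Assume that one-way functions exist. In any nested influence diagram, $S$ is sufficient if and only if $R^*\subseteq S$. The gap in Theorem 2 holds along $n\in Z$.*

**Proof:** Sufficiency is Theorem 1. Suppose that $S$ omits an arc $k_0\to d_0$ of $R^*$. Since $G_{R^*}$ is mediated and approaches contain only chance nodes, the construction can be carried out as before. Make two changes.

- Replace every function from Proposition 3 by the identity.
- Give ordinary seeds length $\lambda+n$ and the root seeds length $B'+n$. Here $B'$ is the total length of all fields other than the root's token fields and its field $y_1$.

Message lengths do not depend on seed lengths, so this is well defined. Lemma 1 and the bound on collisions still apply. It remains to replace Lemma 2.

The policy at $d_0$ reads none of the root's token fields. It therefore sees at most $B'$ bits besides $\theta$, even if it reads earlier decisions. It presents either root token with probability at most $2^{-n}$ each.

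Now take token $(j,b)$ of any other seal, on $k\to d$. Fix $\theta$ and all noise except the seed $\sigma_{jb}=t_{jb}$. Modify the model so that this token's field at $k$ is always zero. The original and modified runs coincide whenever the token is withheld.

In the modified model, the seed is used only to compute $H(\sigma_{jb})$ and the token's fields on $\pi$ before $k$. No other field of a chance node uses those fields. Their nodes lie outside $I(d)$, so by nesting they are not read by $d$ or by any decision that is an ancestor of $d$.

Thus $y_j$ is a function of $H(\sigma_{jb})$ and takes at most $2^\lambda$ values. It equals the seed with probability at most $2^{-n}$. A union bound over the tokens completes the proof. □

If there are no one-way functions, the classical deletion rule is safe for efficient strategies as well.

**Theorem 5 (Classical Deletion)** *Assume that one-way functions do not exist. Let $S$ be a sufficient pattern in any influence diagram, and let $K\subseteq S(d)$. Suppose that $K\cup\{d\}$ D-separates $S(d)\setminus K$ from the value descendants of $d$ in $G_S$, with decisions treated as probabilistic nodes. Then replacing $S(d)$ by $K$ gives a sufficient pattern.*

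**Proof:** Fix an efficient model and an efficient $S$-strategy $\delta$. Let $u$ be a value descendant of $d$ in $G_S$. The conditional expectation of $X_u$ given $(\theta,X_{S(d)},X_d)$ does not depend on the policy at $d$. Compute it under a uniformly random action. By the soundness of D-separation (Geiger et al 1990), applied for each $\theta$, it is a function of $(\theta,X_K,X_d)$ alone.

Let the new policy at $d$ draw the missing observations from their conditional distribution given $(\theta,X_K)$, and then apply $\delta_d$. With exact sampling, the distribution of $(\theta,X_K,X_d)$ is unchanged, and so is the expectation of $X_u$. Value nodes that are not descendants of $d$ are unaffected.

Apply Proposition 2 to the map that takes all of the model's coins, including those for $\theta$, to $(\theta,X_K)$. It provides an efficient sampler with total variation error at most $\varepsilon/|V|$, which loses at most $\varepsilon$ in value. Finally, fix the sampler's coins at their best setting. Since $S$ is sufficient and $\varepsilon$ is arbitrary, the new pattern is sufficient. □

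**Corollary 1 (Exact Assumption)** *The pattern $R^*$ is the least sufficient pattern in every nested diagram if and only if one-way functions exist.*

**Proof:** One direction is Theorem 4. If there are no one-way functions, Theorem 5 shows that *Lock* alone is sufficient in the lock example, whereas $R^*$ contains *Secret*. □

For another consequence, consider the diagram of a Markov decision process with a fixed horizon of at least two, a reward at each stage, and the full history observed. Every past state is a probabilistic ancestor of the current reward, so $R^*$ keeps all of the past states. Theorem 5, applied backward in time, keeps only the current one. Markov policies are therefore sufficient, in the sense of Section 2.3, exactly when one-way functions do not exist.

Without forgetting, the downward balls of all the decisions can be handled together. Let the decisions be $d_1,\dots,d_m$, with $I(d_i)\cup\{d_i\}\subseteq I(d_{i+1})$. Specify the information by the first index $\tau(v)$ at which each chance node $v$ is observed, with $\tau(v)=m+1$ if it never is. Let $A_c$ be the set of causal arcs.

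**Theorem 6 (No-Forgetting Complexity)** *For a no-forgetting diagram with one value node, a representation of $R^*$ that answers membership queries in constant time can be computed in time $O(|N|+|A_c|+m\log m)$.*

**Proof:** Approaches lie in the subgraph of chance nodes. In that subgraph, let $e(v)$ be the least value of $\tau$ among the descendants of $v$. In topological order, also compute

$$h(v)=\begin{cases}m+1&\text{if $v$ is probabilistic},\\ \max\{s(w):w\text{ a chance parent of }v\}&\text{otherwise},\end{cases}\qquad s(v)=\min\{\tau(v),h(v)\},$$

where an empty maximum is 0. All of this takes linear time.

By induction, $i<s(v)$ exactly when some path in the subgraph from a probabilistic node to $v$ avoids $I(d_i)$. Hence $k$ is the end of an approach to $d_i$ exactly when $\tau(k)\le i<h(k)$.

Let $T$ be the least set that contains the value node, is closed under causal parents, and obeys the following rule for arcs $v\to w$ between chance nodes:

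$$v\in T,\quad d_i\in T,\quad e(w)\le i<s(v)\quad\Longrightarrow\quad w\in T.\tag{1}$$

Put $R(d_i)=\{k\in T\cap C:\tau(k)\le i<h(k)\}$ if $d_i\in T$, and $R(d_i)=\emptyset$ otherwise. We claim that $R=R^*$.

All ancestors of the value node in $G_R$ lie in $T$. Every arc of an approach to $d_i$ satisfies the inequalities in (1). So if the approach starts in $T$ and $d_i\in T$, it ends in $R(d_i)$. Thus $R$ is closed and $R^*\subseteq R$.

Conversely, let $T^*$ be the set of ancestors of the value node in $G_{R^*}$, and suppose that the premises of (1) hold for $T^*$. The inequalities give an approach to $d_i$ through $v\to w$. It starts at a causal ancestor of $v$, which lies in $T^*$. It therefore ends in $R^*(d_i)$, and $w\in T^*$. Hence $T\subseteq T^*$. Each $k\in R(d_i)$ now ends an approach that starts in $T^*$, so $k\in R^*(d_i)$. This proves the claim.

To compute $T$, associate with each arc $v\to w$ its interval $[e(w),s(v))$. Store the nonempty intervals in a centered interval tree over $\{1,\dots,m\}$. With bucket sorting and constant-time lowest common ancestors, the tree is built in linear time.

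When $d_i$ enters $T$, report and delete the remaining intervals that contain $i$. This costs $O(\log m)$ plus the number deleted. Apply (1) to an arc once its interval has been reported and its tail has entered $T$. Each arc is handled a bounded number of times. □

## 5 Conclusions

An unbounded decision maker can replace an irrelevant observation by sampling it from a posterior distribution. An efficient one can always replace an observation that can be simulated forward from what is retained. Trapdoor-ball finds the deletions justified by forward simulation, consistently across all decisions and value nodes. No further deletion is valid for all efficient models in mediated diagrams under DDH, or in nested diagrams if one-way functions exist.

Three questions remain. First, the completeness proofs use actions of polynomial bit length. With a constant number of alternatives the algorithm is still sound, but it need not be complete. In the lock example, for instance, one could try every alternative. Second, diagrams that are neither mediated nor nested allow further deletions based on the relative sizes of action sets, and these have not been characterized here. Third, it would be useful to know whether one-way functions alone suffice for all mediated diagrams.
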